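# An Elementary Proof of Jorge's Bilinear Criterion and Algorithm for Linear Optimization over the Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jorge (2005) showed that a linear function exceeds a given level on some efficient face of a multiple objective linear program in standard form exactly when a certain bilinear program has optimal value zero. He derived from this a finite algorithm for optimizing over the efficient set, assuming that its subproblems are solved exactly. We prove both results from first principles, with no boundedness or nondegeneracy hypothesis. The main step solves one constraint of the bilinear program in the least squares sense: a nonzero residual points to a dominating solution, so at an efficient point the residual vanishes. One short compactness lemma provides both the least squares solution and an optimal solution of the bilinear program. No duality, separation or scalarization theorem is invoked.

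**Key words.** bilinear programming, efficient set, least squares, multiple objective linear programming.

## 1. Introduction

Fix $A\in R^{m\times n}$, $b\in R^m$ and $C\in R^{k\times n}$, and write $\geqq$ for the componentwise order. We consider the multiple objective linear program $P$ given by

$$\text{VMAX}\{Cx : x\in X\},\qquad X=\{x\in R^n : Ax=b,\ x\geqq 0\}. \tag{1}$$

DEFINITION 1.1. A point $x'\in X$ *dominates* $x\in X$ if $Cx'\geqq Cx$ and $Cx'\neq Cx$. The undominated points of $X$ are called *efficient*, and they form the set $E^P$.

Given $v\in R^n$, problem $Q$ is

$$\max\{v^tx : x\in E^P\}. \tag{2}$$

This generally nonconvex problem goes back to Philip (1972), and its structure was studied by Benson (1984). Jorge (2005) solves it by asking repeatedly whether some efficient face improves on the current objective value. His main theorem (Theorem 3.1 there) says that one bilinear program answers this question. The finiteness and validity of his algorithm (Corollaries 4.1 and 4.2 there) rest on it.

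The original proof works with whole faces. It represents a face by its maximal descriptor set (Jorge (2003)) and takes a relative interior point. It then obtains positive weights from the scalarization theorem of Evans and Steuer (1973), and turns them into multipliers by linear programming duality. It also selects an optimal solution of the bilinear program without discussing existence, which can be justified by the theorem of Frank and Wolfe (1956).

We know of no second published proof, but shorter ones can be assembled from known results about single efficient points. The shortest that we know obtains the multipliers by dualizing a linear program that tests efficiency (see Isermann (1974) and Ehrgott (2005), Chapter 6). Another, found in Boţ, Grad and Wanka (2010), uses the polyhedrality of $C(X)$, a separation lemma and then duality. Both leave the real work to cited theorems, since Jorge's theorem contains Farkas' lemma as a special case (see the end of Section 3). Both also need a separate argument for the attainment of the bilinear minimum.

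In this paper we replace all of these tools by one lemma and one least squares computation. The only existence theorem used is that a continuous function attains its minimum on a nonempty compact set.

The techniques themselves are known. Least squares residuals are a familiar way to prove Farkas' lemma (see Dax (1997)), and related descent directions appear in multiobjective optimization in Fliege and Svaiter (2000). Our lemma is a special case of the error bound of Hoffman (1952). Its proof adapts the minimal support argument of Bonnans and Shapiro (2000, Proposition 2.41) and Kager (2022), the latter being the closest to ours in method. Our contribution consists of two shortcuts. We apply least squares directly to Jorge's constraint, so that the weights and multipliers appear together. We also use the fact that the support reduction never increases a coordinate, so that the same lemma settles the bilinear minimum.

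Section 2 contains the lemma, Section 3 proves the main theorem, and Section 4 treats the algorithm. Section 5 concludes.

## 2. Definitions and Preliminaries

We write $e$ for the vector of ones, $R^p_+$ for the nonnegative orthant, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{supp} z=\{j : z_j\neq 0\}$.

### 2.1. FACES

DEFINITION 2.1. A convex set $F\subseteq X$ is a *face* of $X$ if it contains the endpoints of each segment in $X$ whose relative interior it meets. A face is *efficient* if it lies in $E^P$.

For $s\in R^n_+$ put

$$F(s)=\{x\in X : s^tx=0\}=\{x\in X : x_j=0\text{ for all } j\in\operatorname{supp}s\}.$$

This is a face, because a linear function that is nonnegative on a segment and zero at a relative interior point is zero at both ends. In Jorge's notation it is $F(J')$ with $J'=\operatorname{supp}s$.

### 2.2. EXISTENCE OF MINIMIZERS

Let $M\in R^{q\times p}$ and $h\in R^q$.

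LEMMA 2.1. *There is a constant $\kappa>0$ such that every $z\in R^p_+$ admits a vector $z'$ with*

$$0\leqq z'\leqq z,\qquad Mz'=Mz,\qquad \|z'\|\le\kappa\|Mz\|.$$

*Proof.* Call $z\in R^p_+$ *reduced* if no nonzero $w\geqq0$ satisfies $Mw=0$ and $\operatorname{supp}w\subseteq\operatorname{supp}z$. If such a $w$ exists, subtract from $z$ the largest multiple of $w$ that leaves it nonnegative. This preserves $Mz$ and shrinks the support, so at most $p$ such steps lead to a reduced $z'\leqq z$ with $Mz'=Mz$.

The reduced vectors form a cone $K$. It is closed, since the support of a limit is contained in the supports of all late terms of the sequence. Moreover $Mz\ne0$ for nonzero $z\in K$, since otherwise we could take $w=z$. Hence $1/\|Mz\|$ is bounded by some $\kappa>0$ on the compact set of unit vectors of $K$. By homogeneity, $\|z'\|\le\kappa\|Mz'\|$ for all $z'\in K$. □

A function $f$ on $R^p_+$ is *nondecreasing* if $0\leqq z'\leqq z$ implies $f(z')\le f(z)$.

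COROLLARY 2.1.

(a) *The function $\|Mz-h\|$ attains its minimum on $R^p_+$.*

(b) *Every continuous nondecreasing $f:R^p_+\to R$ attains its minimum on $\{z\geqq0 : Mz=h\}$, provided that this set is nonempty.*

*Proof.* Only vectors with $\|Mz\|\le2\|h\|$ matter: the others are worse than $z=0$ in (a) and infeasible in (b). By Lemma 2.1, each feasible vector of this kind can be replaced by a feasible one that is no worse and has norm at most $2\kappa\|h\|$. In both cases we are therefore minimizing a continuous function over a nonempty compact set. □

## 3. Theoretical Justification

For a level $\alpha\in R$, Jorge's bilinear program $T(\alpha)$ minimizes $s^tx$ over $\lambda\in R^k$, $u\in R^m$, $s,x\in R^n$ and $y\in R$, subject to

$$C^t\lambda+A^tu+s=0,\qquad \lambda\geqq e,\qquad s\geqq0, \tag{3}$$

$$Ax=by,\qquad v^tx-\alpha y\ge1,\qquad x\geqq0,\qquad y\ge1. \tag{4}$$

We begin with a direct proof of the classical multiplier criterion for efficiency (compare Evans and Steuer (1973) and Isermann (1974)).

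PROPOSITION 3.1. *A point $x\in X$ is efficient if and only if $s^tx=0$ for some solution $(\lambda,u,s)$ of* (3).

*Proof.* '$\Leftarrow$' For every $x'\in X$ we have $A(x'-x)=0$, so (3) gives

$$\lambda^t(Cx'-Cx)=-s^t(x'-x)=-s^tx'\le0.$$

Since $\lambda\geqq e$, the point $x'$ does not dominate $x$.

'$\Rightarrow$' Let $I=\{j : x_j=0\}$. Among the triples $(\lambda,u,s)$ with $\lambda\geqq e$, $s\geqq0$ and $\operatorname{supp}s\subseteq I$, choose one whose residual

$$d=C^t\lambda+A^tu+s$$

has least norm. It exists by Corollary 2.1(a): write $\lambda=e+\lambda'$ and $u=u'-u''$, and take $z=(\lambda',u',u'',s_I)\geqq0$ and $h=-C^te$. Since $s^tx=0$, it suffices to prove that $d=0$.

If $d+\varepsilon g$ is the residual of an admissible triple for all $\varepsilon\in(0,1)$, then expanding $\|d+\varepsilon g\|^2\ge\|d\|^2$ and letting $\varepsilon\to0$ gives $g^td\ge0$. We may increase any $\lambda_i$, move any $u_i$ in either direction, increase any $s_j$ with $j\in I$, or replace $s$ by $(1-\varepsilon)s$. These four moves yield, in turn,

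$$Cd\geqq0,\qquad Ad=0,\qquad d_I\geqq0,\qquad s^td\le0.$$

By the second and third relations, $x+\varepsilon d\in X$ for small $\varepsilon>0$. This point does not dominate $x$, so the first relation forces $Cd=0$. Therefore

$$\|d\|^2=\lambda^tCd+u^tAd+s^td\le0. \qquad\square$$

We can now prove the main theorem. Jorge's Theorem 3.1 is the equivalence of (i) and (ii).

THEOREM 3.1. *For every $\alpha\in R$ the following statements are equivalent:*

(i) *$T(\alpha)$ is feasible and its infimum is $0$.*

(ii) *Some efficient face $F$ contains a point $\hat x$ with $v^t\hat x>\alpha$.*

(iii) *Some $\hat x\in E^P$ satisfies $v^t\hat x>\alpha$.*

*Moreover, $T(\alpha)$ has an optimal solution whenever it is feasible. Under* (i), *every optimal solution $(\lambda,u,s,x,y)$ gives* (ii) *with $F=F(s)$ and $\hat x=x/y$.*

*Proof.* Substitute $\lambda=e+\lambda'$, $u=u'-u''$ and $y=1+y'$, and add a surplus variable to $v^tx-\alpha y\ge1$. The constraints become $Mz=h$, $z\geqq0$, with $s$ and $x$ among the blocks of $z$. The objective $s^tx$ is continuous and nondecreasing in $z$. By Corollary 2.1(b), a feasible $T(\alpha)$ has an optimal solution.

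(i) $\Rightarrow$ (ii). Take any optimal solution and put $\hat x=x/y$. By (4), $\hat x\in X$ and $v^t\hat x\ge\alpha+1/y>\alpha$. Since $s^tx=0$, the point $\hat x$ lies in the face $F(s)$. All points of this face are efficient by Proposition 3.1.

(ii) $\Rightarrow$ (iii). This is immediate.

(iii) $\Rightarrow$ (i). Proposition 3.1 gives a solution of (3) with $s^t\hat x=0$. Put $y=\max\{1,\,1/(v^t\hat x-\alpha)\}$ and $x=y\hat x$. Then (4) holds and $s^tx=0$. No feasible value is negative, so the infimum is $0$. □

Jorge's two stopping criteria (his Theorems 3.2 and 3.3) follow at once.

COROLLARY 3.1.

(a) *If $T(\alpha)$ is infeasible or has positive optimal value, then $v^tx\le\alpha$ on $E^P$.*

(b) *If $E^P\ne\varnothing$ and $T(\alpha)$ is infeasible, then $v^tx\le\alpha$ on all of $X$.*

*Proof.* Part (a) is the contrapositive of (iii) $\Rightarrow$ (i). In (b), system (3) is solvable by Proposition 3.1. The systems (3) and (4) share no variables, so (4) is unsolvable. But any $\hat x\in X$ with $v^t\hat x>\alpha$ would give a solution of (4) by the scaling just used. □

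*Remark.* Farkas' lemma is a special case of Theorem 3.1. Suppose that $c^tx\le0$ whenever $Ax=0$ and $x\geqq0$. Take $b=0$, $v=0$, $\alpha=-1$, and let $C$ have two rows, both equal to $c^t$. Then $\{0\}$ is an efficient face, so (3) is solvable, and $w=-u/(\lambda_1+\lambda_2)$ satisfies $A^tw\geqq c$. Every self-contained proof of the theorem must therefore do at least the work of proving Farkas' lemma. Here that work is done in Section 2.2 and Proposition 3.1.

## 4. The Algorithm

### 4.1. STATEMENT OF THE ALGORITHM

The following is Jorge's algorithm *EFC* in our notation. As in his paper, the initialization and the subproblems are assumed to be solved exactly. For Step 0 he suggests the method of Ecker and Kouada (1975).

**Step 0.** If $E^P$ is empty, report that $Q$ is infeasible and stop. Otherwise choose $\hat x^0\in E^P$, and put $\alpha^0=v^t\hat x^0$ and $i=0$.

**Step 1.** Solve $T(\alpha^i)$.

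**Step 2.** If $T(\alpha^i)$ is infeasible or has positive optimal value, return $\hat x^i$ and stop.

**Step 3.** Let $s^i$ be the $s$-component of an optimal solution, and maximize $v^tx$ over $F^i=F(s^i)$. If this linear program is unbounded, report that $Q$ is unbounded and stop. Otherwise take an optimal extreme point $\hat x^{i+1}$, put $\alpha^{i+1}=v^t\hat x^{i+1}$, increase $i$ by one and return to Step 1.

### 4.2. CONVERGENCE AND OTHER PROPERTIES

By Theorem 3.1, the vector $s^i$ in Step 3 exists and $F^i$ is nonempty. The existence of $\hat x^{i+1}$ is a standard fact of linear programming, which we include for completeness.

LEMMA 4.1. *If $F(s)$ is nonempty and $v^tx$ is bounded above on it, then the maximum is attained at an extreme point of $F(s)$.*

*Proof.* Let $\beta$ be an upper bound. Corollary 2.1(b), applied to the nonnegative slack variable in $v^tx+w=\beta$, gives a maximizer. Choose a maximizer $x$ of smallest support, and suppose that $x\pm d\in F(s)$ with $d\ne0$. Then $v^td=0$ and $\operatorname{supp}d\subseteq\operatorname{supp}x$. Moving from $x$ along $d$ or $-d$ until a positive coordinate first vanishes gives a maximizer of smaller support, a contradiction. □

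Let $E^P_{xp}$ be the set of efficient extreme points of $X$. The next theorem covers Jorge's Proposition 4.1, Theorem 4.1, Corollaries 4.1 and 4.2, and his iteration bound.

THEOREM 4.1. *Suppose that $E^P\ne\varnothing$ and that the subproblems are solved exactly. Whichever optimal solutions are selected:*

(a) *The levels $\alpha^i$ increase strictly, and $F^j\not\subseteq F^i$ whenever $i<j$.*

(b) *The algorithm stops after finitely many iterations, and after at most $|E^P_{xp}|+1$.*

(c) *It returns a globally optimal solution of $Q$ or correctly reports that $Q$ is unbounded.*

*Proof.* By Theorem 3.1, each $F^j$ lies in $E^P$ and contains a point of value greater than $\alpha^j$.

(a) It follows that $\alpha^{j+1}>\alpha^j$ whenever $\alpha^{j+1}$ is defined. For $i<j$ we have $v^tx\le\alpha^{i+1}\le\alpha^j$ on $F^i$, so $F^j\not\subseteq F^i$.

(b) There are at most $2^n$ sets $F(s)$, and by (a) none recurs. Each iteration except the last produces an extreme point of an efficient face, which belongs to $E^P_{xp}$ by Definition 2.1. These points are distinct because their values are.

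(c) At a stop in Step 2, the point $\hat x^i$ is efficient, and Corollary 3.1(a) gives $v^tx\le\alpha^i=v^t\hat x^i$ on $E^P$. At a stop in Step 3, $v^tx$ is unbounded above on $F^i\subseteq E^P$. □

### 4.3. AN EXAMPLE

Let $X=\{x\in R^3_+ : x_1+x_2+x_3=1\}$ and $Cx=(x_1,x_2)^t$. The residual in Proposition 3.1 is

$$d=(\lambda_1+u+s_1,\ \lambda_2+u+s_2,\ u+s_3)^t.$$

At the center of $X$ we must take $s=0$. The shortest residual is then $(1/3,1/3,-2/3)^t$, a feasible direction that improves both objectives. At a point with $x_3=0$, the triple $\lambda=e$, $u=-1$, $s=(0,0,1)^t$ is admissible and gives $d=0$, so the point is efficient.

Now take $v=(-1,0,0)^t$ and start from $\hat x^0=(1,0,0)^t$. The same triple, with $x=(0,1,0)^t$ and $y=1$, solves $T(-1)$ with value $0$. Step 3 gives $\hat x^1=(0,1,0)^t$ and $\alpha^1=0$. The program $T(0)$ requires $-x_1\ge1$ and is infeasible, so $\hat x^1$ is optimal.

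## 5. Conclusions

Jorge's criterion follows from two observations. A nonnegative vector can be lowered to one of controlled size without changing its image under a given matrix. At an efficient point, the shortest residual of the multiplier equation is zero, since it would otherwise lead to a dominating point.

The resulting proof has the full generality of the original and also shows that the bilinear minimum is attained. It needs no maximal descriptor sets, scalarization theorem, dual program or Frank–Wolfe theorem. The algorithm itself is unchanged, and we refer to Jorge (2005) for its numerical behavior.
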